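\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\fC}{\mathfrak{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Av}{Av}
\DeclareMathOperator{\Leb}{Leb}

\begin{document}

\title{\bf Polynomial-Time Aggregation of\\ Conformal Prediction Intervals}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Conformal prediction turns any point predictor into an interval with finite sample coverage, but the width of the interval depends on the predictor. Given $d$ features or fitted models, it is natural to ask for the linear combination with the narrowest band. Yang and Kuchibhotla showed that this is statistically feasible once the sample size is large compared with $d$. The optimization it requires, however, is NP-hard. In this paper, we ask when the optimal width can be matched in polynomial time, and we find that the answer turns on conditional coverage. For every fixed $\gamma,\eps>0$, we give a polynomial-time conformal method with coverage $1-\alpha$ whose width is within a factor $1+\eps$ of every linear band that has marginal coverage $1-\alpha+\eps$ and conditional coverage at least $\gamma$. The noise and the covariates are arbitrary, and the ratio of the range of the problem to the desired resolution enters only through its logarithm. Under a standard hardness assumption on noisy sparse parities, no constant factor is attainable when $\gamma=0$, and the exponent of our method depends optimally on $\eps$ up to a logarithm. As an application, we show that if a conditionally valid linear band of a given width exists, then conditional coverage at most covariate values is attainable in polynomial time with $2+\eps$ times that width. The factor $2$ is optimal.
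\end{abstract}

\section{Introduction}\label{sec:intro}
A prediction interval is useful only if it is both reliable and short. Conformal prediction \citep{vovk2005} supplies reliability for any predictor under exchangeability alone. Shortness has to come from the predictor. An analyst usually has many features, or many fitted models, and would like to combine them so that the final interval is as short as possible. Least squares and median regression do not target this goal, and with skewed or multimodal noise they can miss it by a wide margin.

To fix ideas, let $(X_i,Y_i)\in\RR^d\times\RR$, $1\le i\le N$, be independent draws from a distribution $P$. The coordinates of $X$ may be raw features or the predictions of $d$ previously fitted models. The split conformal method \citep{lei2018} fits a function $f$ on one part of the data and reports $[f(x)-T,f(x)+T]$, where $T$ is essentially the $(1-\alpha)$-quantile of the absolute residuals on another part. The best linear predictor for this purpose minimizes the $(1-\alpha)$-quantile of $|Y-\theta^\top X|$ over $\theta$.

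The statistical side of this problem is well understood. \citet{yang2021} introduced efficiency first and validity first conformal prediction (EFCP and VFCP) for selecting the narrowest of several conformal sets. Their Algorithm 3 applies the idea to all linear combinations and loses only $O(\sqrt{d/N})$ in coverage. Citing the drawbacks of a multidimensional minimization, they suggest searching along the ridge path in practice. \citet{liang2024} and \citet{hegazy2025} restore validity after selection from a finite family. \citet{bai2022} and \citet{lebars2025} study width minimization over general classes and implement it by gradient methods on surrogate objectives. For the problem without covariates, \citet{gao2025} give polynomial-time volume guarantees relative to Euclidean balls.

The computational side is much less clear. Finding the narrowest linear band is the least quantile of squares problem \citep{rousseeuw1984}. It is NP-hard \citep{bernholt2005}, and the known exact algorithms take time exponential in $d$ in the worst case \citep{erickson2006,bertsimas2014}. This does not settle the question for prediction, because the reported interval need not be centered at a linear function. We want to know whether \emph{any} efficient method can be as narrow as the best linear band.

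We show that the obstruction comes entirely from bands that give up on part of the population. Say that a band has \emph{floor} $\gamma$ if its conditional coverage is at least $\gamma$ at almost every covariate value. For each fixed $\gamma>0$, however small, the best linear band with floor $\gamma$ can be matched within a factor $1+\eps$ in polynomial time (Theorems~\ref{thm:fit} and~\ref{thm:cfcp}). Without a floor, no constant factor is possible under a standard hardness assumption (Theorem~\ref{thm:hard}). Conditional coverage is usually regarded as the difficult requirement in distribution-free prediction. Here a small amount of it, asked only of the benchmark, makes the problem tractable.

The closest algorithmic results are in robust regression. If $Y=\theta^\top X$ exactly with conditional probability at least $\gamma>1/2$, \citet{diakonikolas2021} recover $\theta$ under an identifiability condition. \citet{chen2021} bound mean squared error for arbitrary covariates when a random minority of the responses is corrupted. \citet{kane2017} allow bounded noise together with a minority of outliers, for univariate polynomials under specific designs. When outliers are a majority, list-decodable regression \citep{karmalkar2019,raghavendra2020} needs anti-concentration of the covariates. Our result needs neither a majority of inliers nor such a condition, and it matches the width and coverage of the benchmark up to $\eps$. We know of no earlier guarantee of this kind, even with a constant factor in the width.

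Our method uses several existing ideas. Replacing a nonconvex loss by a polynomial goes back to \citet{kalai2008} and \citet{shalev2011}. Applied directly, it needs a degree that grows polynomially with the ratio of the range of $\theta^\top X$ to the width of the band. We instead forecast the law of $Y$ so that no polynomial bet against the forecast makes money. This is defensive forecasting \citep{blackwell1956,vovk2005def}, and acting optimally on such a forecast follows \citet{gopalan2023}. The updates use the second-order perceptron \citep{cesa2005}, down-weighting by leverage \citep{he2022}, and multiplicative weights \citep{freund1999}. The new ingredient is a family of bets whose degree does not depend on the range. These bets can be exponentially large, but the floor guarantees that wherever they are large, their expected gain is proportional to their size.

\paragraph{Organization.} Section~\ref{sec:problem} states the problem. Section~\ref{sec:bets} gives the fitting algorithm, and Section~\ref{sec:cfcp} turns it into a conformal method with an oracle inequality. Section~\ref{sec:hard} compares the result with computational lower bounds. Section~\ref{sec:cond} treats conditional coverage, and Section~\ref{sec:summary} lists open questions. All proofs are in the supplement.

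\subsection{Problem Formulation}\label{sec:problem}
Let $\Theta=\{\theta\in\RR^d:\|\theta\|_1\le1\}$ and suppose that $\|X\|_\infty\le B$ for a known $B$. The set $\Theta$ contains the simplex used in convex aggregation. Any other bounded set of coefficients is covered by rescaling $X$, which is harmless because our bounds involve only $\log B$. Nothing is assumed about $Y$. For $\theta\in\Theta$ and $t\ge0$, the band $(\theta,t)$ is $x\mapsto[\theta^\top x-t,\theta^\top x+t]$. Its conditional and marginal coverages are
\[
F_\theta(t\mid x):=\PP(|Y-\theta^\top X|\le t\mid X=x),\qquad F_\theta(t):=\E[F_\theta(t\mid X)].
\]
The band has floor $\gamma$ if $F_\theta(t\mid X)\ge\gamma$ almost surely. Define the oracle width
\begin{equation}\label{eq:oracle}
W(\alpha,\gamma):=\inf\bigl\{2t:\ \theta\in\Theta,\ t\in[0,B],\ F_\theta(t)\ge1-\alpha,\ (\theta,t)\text{ has floor }\gamma\bigr\}.
\end{equation}
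With $\gamma=0$ this is the linear oracle of \citet{yang2021}, and with $\gamma=1-\alpha$ it is the width of the best conditionally valid linear band. A small $\gamma$ excludes only those bands that almost never cover at some covariate values. For example, if $Y=\mu_0(X)+\xi$ with independent noise and $|\theta^\top X-\mu_0(X)|\le r$, then $(\theta,t)$ has floor $\inf_{|u|\le r}\PP(|\xi+u|\le t)$. The individual coordinates of $X$ may be arbitrarily poor predictors. Our question is the following.
\begin{quote}
For which $\gamma$ is there a valid prediction method, running in time polynomial in $d$ and $\log B$, whose width is close to $W(\alpha,\gamma)$ for every distribution?
\end{quote}

\paragraph{Notation.} We write $[n]=\{1,\dots,n\}$, $\|u\|_A=(u^\top Au)^{1/2}$, and $\Leb$ for Lebesgue measure. For a law $p$ on $\RR$, $p[z\pm a]$ is the mass of $[z-a,z+a]$ and $\E_p$ is expectation over $y\sim p$. Universal constants are denoted by $\fC$, and constants depending only on $\gamma$ and $\eps$ by $C$. Running times count bit operations on rational inputs, with $\gamma$ and $\eps$ fixed.

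\section{Fixed Width Fitting by Polynomial Bets}\label{sec:bets}
We first suppose that the half-width $t$ is given and look for the center of the interval. Divide $X$ and $Y$ by $t$, so that the half-width is $1$ and $\|X\|_\infty\le R:=\lceil B/t\rceil$. Let $1/\eps\ge10$ be an integer, and put
\[
a_1=1+\eps,\qquad a_2=1+2\eps,\qquad \cG=\eps\mathbb{Z}\cap[-R-4,R+4].
\]
Let $\bar Y$ be a point of $\cG$ nearest to $Y$, and let $q_x$ be its law given $X=x$. For $c\in[-R,R]$ and $a\le2$,
\begin{equation}\label{eq:round}
|Y-c|\le a\ \Rightarrow\ |\bar Y-c|\le a+\eps,\qquad |\bar Y-c|\le a\ \Rightarrow\ |Y-c|\le a+\eps .
\end{equation}
A pair $(z,q)$, with $z\in[-R,R]$ and $q$ a law on $\cG$, is \emph{admissible} if $q[z\pm a_1]\ge\gamma$. If $(\theta,1)$ has floor $\gamma$, then $(\theta^\top X,q_X)$ is admissible almost surely.

Let $\Delta(z,q,c)\le1$ measure the regret of reporting the center $c$ when the benchmark reports $z$ and the response has law $q$. A \emph{betting scheme} for $\Delta$, with degree $k\ge1$, margin $\mu\in(0,1]$ and slack $\sigma\ge0$, assigns to every law $p$ on $\cG$ a center $c_p$ and polynomials $G_p(\cdot,y)$, $y\in\cG$, of degree at most $k$, with the following properties.
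\begin{enumerate}[label=\bf(B\arabic*),ref=(B\arabic*)]
\item\label{B1} $\E_pG_p(z,y)=0$ for all $z\in\RR$.
\item\label{B2} For every admissible pair $(z,q)$,
\[
\E_qG_p(z,y)\ \ge\ \Delta(z,q,c_p)-\sigma+\mu\max_{y\in\cG}|G_p(z,y)|.
\]
\item\label{B3} The map $y\mapsto G_p(\cdot,y)$ is a step function with at most $J$ steps, and the absolute coefficients of each polynomial sum to at most $JR^k$. When $p$ is a step function with rational values, $c_p$ and $G_p$ are rational and computable in time polynomial in the length of its description.
\end{enumerate}
The numbers $k,\mu,\sigma,J$ may depend on $\gamma$ and $\eps$, but not on $R$. One should think of $p$ as a forecast and of $G_p(z,y)$ as the gain of a gambler who knows $z$. Condition~\ref{B1} says that the bet is fair under the forecast. Condition~\ref{B2} says that, under the true law, it earns the regret and also a fixed fraction of its own size.

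Algorithm~\ref{alg:fit} produces forecasts against which no gambler using $z=\theta^\top x$ can earn much. The function $\theta\mapsto G_p(\theta^\top x,y)$ is a polynomial of degree at most $k$. Let $\Phi(x,p,y)\in\RR^D$, $D=\binom{d+k}{k}$, be its vector of coefficients. By~\ref{B3}, $\|\Phi\|_2\le H:=J(dR^2)^k$. For a sample of size $n$, set
\[
U=\lceil2+2D\log(1+nH^2)\rceil,\qquad \beta=\frac{\mu}{\sqrt U},\qquad \eta=\frac1{4n},\qquad L=\lceil\eta^{-2}\log|\cG|\rceil,
\]
and write $\Av_s$ for the average over $s\in[L]$.

\begin{algo}[Fitting by Polynomial Bets]\label{alg:fit}
The input is $(X_i,Y_i)$, $i\in[n]$, and a betting scheme.
\begin{enumerate}
\item (Forecasting subroutine) Given $(V,w,x)$, let $p_1$ be uniform on $\cG$. For $s=1,\dots,L$:
\begin{itemize}
\item let $\Phi_s^*$ have the largest $\|\cdot\|_{V^{-1}}$ norm among $\Phi(x,p_s,y)$, $y\in\cG$;
\item let $\omega_s$ be the largest of $1,\frac12,\frac14,\dots$ with $\omega_s\|\Phi_s^*\|_{V^{-1}}\le\beta$;
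\item put $g_s(y)=\omega_s\,w^\top V^{-1}\Phi(x,p_s,y)$, and let $\widetilde g_s$ be $g_s$ rounded toward zero to a multiple of $\eta$;
\item let $p_{s+1}(y)$ be proportional to $p_s(y)\{1+\eta\widetilde g_s(y)\}$.
\end{itemize}
\item (Training) Start from $V_0=I_D$ and $w_0=0$. For $i\in[n]$, run step 1 on $(V_{i-1},w_{i-1},X_i)$ and set
\[
w_i=w_{i-1}+\Av_s\omega_s\Phi(X_i,p_s,\bar Y_i),\qquad V_i=V_{i-1}+\Av_s\omega_s^2\Phi_s^*\Phi_s^{*\top}.
\]
\item (Output) Draw $i\in[n]$ and $s\in[L]$ uniformly, once. Return the function $\widehat f(x)=c_{p_s}$, where $p_s$ comes from running step 1 on $(V_{i-1},w_{i-1},x)$.
\end{enumerate}
\end{algo}

\begin{prop}\label{prop:reduction}
Suppose that $\theta\in\Theta$ and that $(\theta,1)$ has floor $\gamma$. For an independent test covariate $X$, the output of Algorithm~\ref{alg:fit} satisfies
\[
\E\,\Delta\bigl(\theta^\top X,q_X,\widehat f(X)\bigr)\ \le\ \sigma+\frac{5U^2}{\mu^2n}.
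\]
The last term is at most $\eps$ once $n\ge Cd^{3k}\log^3(2R)$. For such $n$, training and each evaluation of $\widehat f$ take time polynomial in the length of the input.
\end{prop}

The proof is in Section~\ref{app:reduction}. The margin in~\ref{B2} absorbs the error of the perceptron, which is proportional to the total size of the bets. For this reason, the magnitude $H$ of the bets matters only through its logarithm.

It remains to find a scheme whose regret is the loss of coverage. This is the main step of the paper.

\begin{prop}\label{prop:scheme}
For every $\gamma\in(0,1]$, the regret $\Delta(z,q,c)=q[z\pm a_1]-q[c\pm a_2]$ has a betting scheme with $c_p\in[-R,R]$, slack $5\eps$, margin $\gamma\eps/16$, and degree
\[
k\le2^{\fC/\gamma}\eps^{-1}\log(1/\eps).
\]
\end{prop}

The construction is in Section~\ref{app:scheme}. The center $c_p$ is that of the most probable window under $p$. A forecast has only $O(1/\gamma)$ short windows of mass comparable to $\gamma$. When $z$ is near one of them, the gambler bets a bounded amount that $y$ will be close to $z$. A polynomial of bounded degree can imitate this bet near those windows, wherever they lie, but it explodes away from them. Away from them, however, the forecast is certainly wrong: it gives little mass to the neighborhood of $z$, while the truth gives mass at least $\gamma$. We exploit this with a second bet, whose stake is large enough to pay for the explosion of the first. Combining the two propositions gives the following result.

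\begin{thm}\label{thm:fit}
Fix $\gamma,\eps\in(0,1)$ and put
\begin{equation}\label{eq:kappa}
\kappa(\gamma,\eps)=2^{\fC/\gamma}\eps^{-1}\log(2/\eps).
\end{equation}
There is a randomized polynomial-time algorithm that, given $t>0$ and $n\ge Cd^{\kappa(\gamma,\eps)}\log^3(2+B/t)$ independent observations from $P$, returns a polynomial-time computable function $\widehat f$ with
\[
\PP\bigl(|Y_{n+1}-\widehat f(X_{n+1})|\le(1+\eps)t\bigr)\ \ge\ F_\theta(t)-\eps
\]
for every $\theta\in\Theta$ such that $(\theta,t)$ has floor $\gamma$.
\end{thm}

See Section~\ref{app:main} for the proof. Note that the comparison is with the \emph{marginal} coverage $F_\theta(t)$, which can be far larger than $\gamma$. The floor affects only the cost. Also, $t$ can be exponentially small. In particular, suppose that $Y=\theta^\top X$ with conditional probability at least $\gamma$, and that $Y$ is arbitrary otherwise. Then $Y$ can be predicted to any polynomial number of digits with probability $\PP(Y=\theta^\top X)-\eps$, even when $\gamma\le1/2$ and $\theta$ is not identifiable.

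\section{Computation First Conformal Prediction}\label{sec:cfcp}
Theorem~\ref{thm:fit} needs $t$ and does not calibrate the interval. Both issues are handled by running it over a grid of half-widths and applying the VFCP procedure of \citet{yang2021} to the resulting finite list. We select at a slightly raised level, which avoids continuity assumptions on the residual distribution. By analogy with their terminology, we call the result computation first conformal prediction (CFCP).

\begin{algo}[CFCP]\label{alg:cfcp}
The input is the data, a level $\alpha$, a floor $\gamma$, an accuracy $\eps\le\alpha$, a failure probability $\delta$, and a resolution $\tau\in(0,B]$. Put $\eps'=\eps/8$.
\begin{enumerate}
\item (Splitting) Divide the data into three parts $\cD_1,\cD_2,\cD_3$ of nearly equal size.
\item (Fitting) Let $t$ run through $\tau(1+\eps')^j$, $j\ge0$, up to the first value that is at least $B$. For each $t$, run the algorithm of Theorem~\ref{thm:fit} with accuracy $\eps'$ a total of $\lceil\log(3/\delta)/\eps'\rceil$ times, using a fresh batch of $\cD_1$ for every run. Call the resulting functions $f_1,\dots,f_K$.
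\item (Selection) Let $T_j$ be the empirical $(1-\alpha+4\eps')$-quantile of $|Y-f_j(X)|$ on $\cD_2$, and let $\widehat\jmath$ minimize $T_j$.
\item (Calibration) Let $T^*$ be the $\lceil(1-\alpha)(|\cD_3|+1)\rceil$-th smallest value of $|Y-f_{\widehat\jmath}(X)|$ on $\cD_3$, or $\infty$ if there is none. Return $\widehat C^{\rm CFCP}(x)=[f_{\widehat\jmath}(x)-T^*,\,f_{\widehat\jmath}(x)+T^*]$.
\end{enumerate}
\end{algo}

\begin{thm}\label{thm:cfcp}
Let $N\ge Cd^{\kappa(\gamma,\eps/8)}\log^4(2+B/\tau)\log(2/\delta)$. Algorithm~\ref{alg:cfcp} runs in polynomial time. For exchangeable observations,
\[
\PP\bigl(Y_{N+1}\in\widehat C^{\rm CFCP}(X_{N+1})\bigr)\ge1-\alpha .
\]
For independent observations from any $P$ with $\|X\|_\infty\le B$, with probability at least $1-\delta$,
\begin{equation}\label{eq:oracle-ineq}
\mathrm{Width}(\widehat C^{\rm CFCP})\ \le\ (1+\eps)\max\{W(\alpha-\eps,\gamma),\,2\tau\}.
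\end{equation}
\end{thm}

The proof is in Section~\ref{app:main}. Validity does not depend on the existence of a band with a floor, because $\gamma$ only specifies the benchmark. Taking $B=2^d$ and $\tau=2^{-d}$ still gives time polynomial in $d$. The output is an ordinary fixed width band, although its center is not linear. Bands whose width is proportional to a given positive function of $x$ are covered by dividing $X$ and $Y$ by that function and adjusting $B$.

\section{Comparison with Computational Lower Bounds}\label{sec:hard}
Theorem~\ref{thm:cfcp} requires a floor, and its exponent grows as $\gamma$ or $\eps$ decreases. Neither feature has a statistical cause, since EFCP needs no floor and only $O(d/\eps^2)$ observations. We now show that both are needed for efficient computation.

A \emph{noisy $\ell$-XOR sample} with secret $s\in\{0,1\}^m$ and noise rate $\zeta$ consists of a uniformly random $\ell$-subset $A\subseteq[m]$ and the label $\sum_{j\in A}s_j\bmod2$, flipped with probability $\zeta$.
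\begin{enumerate}[label=\bf(H),ref=(H)]
\item\label{H} There is $c_0>0$ such that the following holds for each fixed $\zeta\in(0,1/2)$ and each sufficiently large fixed $\ell$. As $m\to\infty$, every randomized polynomial-time algorithm has advantage $o(1)$ in distinguishing $m^{c_0\ell}$ noisy $\ell$-XOR samples with a common uniform secret from as many samples with independent uniform labels.
\end{enumerate}
This is the sparse learning parity with noise assumption \citep{alekhnovich2003,applebaum2010}. It is expected to hold for every $c_0<1/2$; see \citet{kothari2017} for sum-of-squares evidence.

An \emph{efficient method of order $r$} is a randomized polynomial-time algorithm that takes $N=\lfloor d^r\rfloor$ observations and a point $x$, and lists a finite union of intervals $\widehat C(x)$ with marginal coverage at least $1-\alpha$ under every $P$. The set need not have fixed width or be related to any linear function.

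\begin{thm}\label{thm:hard}
Assume~\ref{H}, fix a rational $\alpha\in(0,1/2)$, and take $B=d^2$. There is $c=c(\alpha)>0$ with the following properties. In each part, the conclusion holds for infinitely many $d$ and some $P$ in dimension $d$.
\begin{enumerate}[label=(\alph*)]
\item Let $\gamma>0$ be small enough. For every efficient method of order $c/\sqrt\gamma$ that returns intervals,
\[
W(\alpha/2,\gamma)=0\qquad\text{and}\qquad\E\Leb(\widehat C(X_{N+1}))\ge c.
\]
\item For all integers $r,b\ge1$ there is $\gamma>0$ such that, for every efficient method of order $r$,
\[
W(\alpha/2,\gamma)\le2^{-b}\qquad\text{and}\qquad\E\Leb(\widehat C(X_{N+1}))\ge1/4.
\]
\item Let $\eps>0$ be small enough. For every efficient method of order $c/\eps$ that returns intervals,
\[
\PP\bigl(\Leb(\widehat C(X_{N+1}))>(1+\eps)W(\alpha-\eps,1-\alpha)\bigr)\ge\eps .
\]
\end{enumerate}
\end{thm}

The proof is in Section~\ref{app:hard}. Parts (a) and (b) adapt the polynomial representation of parity that \citet{daniely2016} used for halfspaces. Because $W(\alpha/2,0)\le W(\alpha/2,\gamma)$, they show that the unconstrained linear oracle cannot be approximated within any constant factor in polynomial time, by sets of any shape. Part (c) shows that the dependence of~\eqref{eq:kappa} on $\eps$ is optimal up to the logarithm, even for a conditionally valid benchmark. Table~\ref{tab:summary} collects these conclusions.

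\begin{table}[ht]
\centering
\caption{Matching the best linear band in polynomial time. The last column assumes~\ref{H}.}\label{tab:summary}
\medskip
\begin{tabular}{lll}
\hline
Floor & CFCP & Every efficient interval method\\
\hline\hline
$\gamma=0$ & no width guarantee & unbounded width ratio\\
$\gamma$ small, $\eps\le\alpha/2$ fixed & exponent $2^{O(1/\gamma)}$ & exponent $\Omega(\gamma^{-1/2})$\\
$\gamma\in(0,1-\alpha]$ fixed, $\eps$ small & exponent $O(\eps^{-1}\log(1/\eps))$ & exponent $\Omega(\eps^{-1})$\\
\hline
\end{tabular}
\end{table}

\section{Conditional Coverage}\label{sec:cond}
So far the benchmark has had a conditional property, while our guarantee has been marginal. When the benchmark is conditionally valid, a different and simpler betting scheme passes that property on to the output.

\begin{thm}\label{thm:cond}
Fix $\alpha\in(0,1/2)$ and $\eps\in(0,1)$, and put $\gamma=1-\alpha$. Suppose that $(\theta,t)$ has floor $\gamma$ for some $\theta\in\Theta$ and a given $t>0$. Let
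\[
n\ge Cd^{\kappa'}\log^3(2+B/t),\qquad \kappa'=\frac{\fC}{\eps}\log\frac{2}{(1-2\alpha)\eps}.
\]
A polynomial-time algorithm returns $\widehat f$ with
\[
\PP\bigl(|\widehat f(X_{n+1})-\theta^\top X_{n+1}|>(1+\eps)t\bigr)\le\eps .
\]
Hence, with probability at least $1-\eps$, the interval $\widehat f(X_{n+1})\pm(2+\eps)t$ has coverage at least $1-\alpha$ conditionally on $\widehat f$ and $X_{n+1}$.

Conversely, take $d=2$ and $t=B=1$. For every $n$ and every method, efficient or not, that returns intervals shorter than $4t$, there is a distribution satisfying the hypothesis under which the conditional coverage is below $1-\alpha$ with probability at least $1/5$.
\end{thm}

See Section~\ref{app:cond} for the proof. Theorem 6 of \citet{yang2021} addresses conditional coverage without a factor of two in width, but it assumes additive symmetric unimodal noise and uniform consistency of every aggregated estimator. Theorem~\ref{thm:cond} needs only one good combination and its half-width, and the noise may depend on $x$ in any way.

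\section{Summary and Future Directions}\label{sec:summary}
We have shown that the narrowest linear prediction band can be matched in polynomial time, with finite sample validity and for arbitrary distributions, as soon as the benchmark keeps its conditional coverage above a positive constant. Under~\ref{H}, this restriction cannot be removed.

These results concern what is possible in polynomial time. The constants in~\eqref{eq:kappa} are very large, and we do not propose Algorithm~\ref{alg:cfcp} for use as it stands. We have not determined how the exponent must depend on $\gamma$: our bounds are $\gamma^{-1/2}$ and $2^{O(1/\gamma)}$. It would also be of interest to treat bands whose two endpoints are both unknown linear functions, and to remove the dependence on $\log(B/\tau)$.

\newpage
\appendix
\setcounter{equation}{0}
\renewcommand{\thesection}{A.\arabic{section}}
\renewcommand{\theequation}{E.\arabic{equation}}
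\begin{center}
\Large\bf Supplement to ``Polynomial-Time Aggregation of Conformal Prediction Intervals''
\end{center}

\section{Proof of Proposition~\ref{prop:reduction}}\label{app:reduction}
Write $p_{is},\omega_{is},\Phi^*_{is}$ for the quantities computed in round $i$, and $G_{is}=G_{p_{is}}$. Put
\[
e_i=\Av_s\omega_{is}^2\|\Phi_{is}^*\|^2_{V_{i-1}^{-1}}\le\beta^2\le1 .
\]
For a positive semidefinite matrix $A$, $\det(I+A)\ge1+\operatorname{tr}A$. Hence $\det V_i/\det V_{i-1}\ge1+e_i\ge e^{e_i/2}$. Since $V_i\preceq(1+nH^2)I_D$, we obtain
\begin{equation}\label{eq:elliptic}
\sum_{j\le i}e_j\le2D\log(1+nH^2)\le U-2\qquad\text{for all }i\le n.
\end{equation}

\paragraph{Step 1: the accumulated vector stays short.} We show by induction that
\begin{equation}\label{eq:short}
\|w_i\|_{V_i^{-1}}^2\le\frac{2i}{n}+\sum_{j\le i}e_j\le U.
\end{equation}
Suppose this holds for $i-1$, and run the subroutine on $(V_{i-1},w_{i-1},x)$ for any $x$. By the Cauchy--Schwarz inequality, $|g_s|\le\beta\sqrt U\le1$, so the forecasts are well defined. Condition~\ref{B1} is a polynomial identity, so $\E_{p_s}\Phi(x,p_s,y)=0$. Therefore $\E_{p_s}g_s=0$ and $\E_{p_s}\widetilde g_s\le\eta$. It follows that
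\[
\sum_{y\in\cG}\prod_{s=1}^L\{1+\eta\widetilde g_s(y)\}=|\cG|\prod_{s=1}^L\{1+\eta\E_{p_s}\widetilde g_s\}\le|\cG|e^{L\eta^2}.
\]
Because $\log(1+u)\ge u-u^2$ for $|u|\le1/2$, each summand on the left is at least $\exp\{\eta\sum_sg_s(y)-2L\eta^2\}$. Consequently, for every $y\in\cG$,
\begin{equation}\label{eq:hedge}
\Av_sg_s(y)\le3\eta+\frac{\log|\cG|}{\eta L}\le\frac1n .
\end{equation}
Let $\varphi_i=w_i-w_{i-1}$. Inequality~\eqref{eq:hedge} at $y=\bar Y_i$ says that $w_{i-1}^\top V_{i-1}^{-1}\varphi_i\le1/n$. By convexity and the choice of $\Phi^*_{is}$, $\|\varphi_i\|^2_{V_{i-1}^{-1}}\le e_i$. Since $V_i\succeq V_{i-1}$,
\[
\|w_i\|_{V_i^{-1}}^2\le\|w_{i-1}+\varphi_i\|^2_{V_{i-1}^{-1}}\le\|w_{i-1}\|^2_{V_{i-1}^{-1}}+\frac2n+e_i .
\]
Together with~\eqref{eq:elliptic}, this proves~\eqref{eq:short}.

\paragraph{Step 2: a deterministic bound on the gains.} Let $\vartheta\in\RR^D$ list the monomials in $\theta$ of degree at most $k$. Then $\vartheta^\top\Phi(x,p,y)=G_p(\theta^\top x,y)$ and $\|\vartheta\|_2\le\sum_{j\le k}\|\theta\|_1^j\le k+1$. Put $z_i=\theta^\top X_i$ and
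\[
\Sigma=\sum_{i=1}^n\Av_s\omega_{is}\max_y|G_{is}(z_i,y)|.
\]
The number $\omega_{is}|\vartheta^\top\Phi_{is}^*|$ is at most $\omega_{is}\max_y|G_{is}(z_i,y)|$. It is also at most $\beta\|\vartheta\|_{V_{i-1}}\le\beta\|\vartheta\|_{V_n}$. Multiplying these two bounds and summing gives
\[
\|\vartheta\|_{V_n}^2\le\|\vartheta\|_2^2+\beta\|\vartheta\|_{V_n}\Sigma .
\]
As $\|\vartheta\|_2\le\|\vartheta\|_{V_n}$, this implies $\|\vartheta\|_{V_n}\le k+1+\beta\Sigma$. By~\eqref{eq:short},
\[
\sum_{i=1}^n\Av_s\omega_{is}G_{is}(z_i,\bar Y_i)=\vartheta^\top w_n\le\sqrt U\,\|\vartheta\|_{V_n}\le(k+1)\sqrt U+\mu\Sigma .
\]
Equivalently,
\begin{equation}\label{eq:gain}
\sum_{i=1}^n\Av_s\omega_{is}\Bigl\{G_{is}(z_i,\bar Y_i)-\mu\max_y|G_{is}(z_i,y)|\Bigr\}\le(k+1)\sqrt U .
\end{equation}

\paragraph{Step 3: taking expectations.} Condition on $X_i$ and the earlier observations. This fixes $p_{is}$ and $\omega_{is}$. The variable $\bar Y_i$ then has law $q_{X_i}$, and $(z_i,q_{X_i})$ is admissible. Write $\Delta_{is}=\Delta(z_i,q_{X_i},c_{p_{is}})$. By~\ref{B2} and~\eqref{eq:gain},
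\[
\E\sum_{i=1}^n\Av_s\omega_{is}(\Delta_{is}-\sigma)\le(k+1)\sqrt U .
\]
If $\omega_{is}<1$, then $\omega_{is}\|\Phi^*_{is}\|_{V_{i-1}^{-1}}>\beta/2$. Since $\Delta_{is}-\sigma\le1$,
\[
\sum_{i=1}^n\Av_s(1-\omega_{is})(\Delta_{is}-\sigma)\le\sum_{i=1}^n\Av_s\one\{\omega_{is}<1\}\le\frac4{\beta^2}\sum_{i=1}^ne_i\le\frac{4U^2}{\mu^2}.
\]
Add the last two displays and use $k+1\le D\le U$ to get $n^{-1}\E\sum_i\Av_s\Delta_{is}\le\sigma+5U^2/(\mu^2n)$. Since $X_i$ is independent of $(V_{i-1},w_{i-1})$, the left side is the expected regret of $\widehat f$ at a test covariate. The sample size claim follows from $U\le Cd^k\log(2ndR)$.

\paragraph{Step 4: running time.} We have $L=O(n^2\log(R/\eps))$. Each $p_s$ is a step function with at most $LJ$ steps, so $\cG$ is never enumerated. Its unnormalized values are products of at most $L$ rationals with $O(\log n)$ bits each. By~\ref{B3}, every vector $\Phi(x,p_s,y)$ therefore has polynomial bit length, regardless of the bit length of $V$ and $w$. Since $V\succeq I_D$, we have $\omega_s\ge\beta/(2H)$. Thus $V_i$ and $w_i$ are sums of polynomially many rationals of polynomial length. The remaining operations are exact linear algebra in dimension $D\le n$ and comparisons of squared norms. \qed

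\section{Proof of Proposition~\ref{prop:scheme}}\label{app:scheme}
Fix a law $p$ on $\cG$ and put $M=\lceil36/\gamma\rceil$.

\paragraph{Step 1: cells.} Call the intervals $[6i,6i+6)$, $i\in\mathbb{Z}$, that meet $\cG$ \emph{blocks}. Group them into \emph{cells} from left to right as follows. The first block is a cell, and it is declared \emph{heavy}. After that, if the next block has $p$-mass above $1/M$, it forms a heavy cell by itself. Otherwise, the next cell is the longest run of blocks with total mass at most $1/M$.

There are at most $M$ heavy cells. Any two consecutive cells after the first have total mass above $1/M$, so there are at most $2M$ cells in all. Let cell $j$ have midpoint $m_j$ and half-length $\delta_j\ge3$, and let $j(y)$ index the cell containing $y$. Define
\[
E=\bigcup_{j\text{ heavy}}[m_j-9,m_j+9],\qquad E^+=\bigcup_{j\text{ heavy}}[m_j-1500,m_j+1500].
\]

\paragraph{Step 2: a rational bet that wins outside $E$.} Let $\lambda$ be the least integer with $(3/4)^{2\lambda}\le\chi:=1/(4M)$. With $u_j(z)=(z-m_j)/\delta_j$, define
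\[
f_j=\frac{1}{1+(u_j/2)^{2\lambda}},\qquad f_j^\circ=\frac{(u_j/4)^{2\lambda}}{1+(u_j/4)^{2\lambda}}.
\]
Both functions take values in $[0,1]$, and
\begin{equation}\label{eq:ff}
\begin{aligned}
f_j&\ge1-\chi&&\text{if }|u_j|\le3/2,&\qquad f_j&\le\chi&&\text{if }|u_j|\ge3,\\
f_j^\circ&\ge1-\chi&&\text{if }|u_j|\ge11/2,&\qquad f_j^\circ&\le\chi&&\text{if }|u_j|\le3 .
\end{aligned}
\end{equation}
Say that cell $j$ is \emph{remote from} cell $i$ if $|u_i|\ge6$ throughout cell $j$. Put
\[
\rho_j=f_j\prod_{i:\ j\text{ remote from }i}f_i^\circ\ \in[0,1].
\]
We claim that
\begin{equation}\label{eq:rho}
\rho_{j(y)}(z)\ge\frac12\quad\text{if }|y-z|\le a_1,\qquad\qquad \E_p\rho_{j(y)}(z)\le\frac\gamma4\quad\text{if }z\notin E .
\end{equation}
For the first claim, note that $a_1\le\delta_i/2$ for every $i$. Hence $|u_{j(y)}(z)|\le3/2$, and $|u_i(z)|\ge11/2$ whenever $j(y)$ is remote from $i$. There are at most $2M$ factors, so~\eqref{eq:ff} gives $\rho_{j(y)}(z)\ge1-2M\chi=1/2$.

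For the second claim, let $\mathcal{N}=\{j:|u_j(z)|<3\}$. Since $z\notin E$, this set contains no heavy cell. If $j\notin\mathcal{N}$, then $\rho_j(z)\le f_j(z)\le\chi$. If $\mathcal{N}$ is nonempty, let $i$ be a shortest cell in it. Every $j$ remote from $i$ has $\rho_j(z)\le f_i^\circ(z)\le\chi$. The remaining cells of $\mathcal{N}$ are disjoint, have length at least $2\delta_i$, and meet an interval of length $12\delta_i$. There are at most $8$ of them. Thus $\E_p\rho_{j(y)}(z)\le8/M+\chi\le\gamma/4$, which proves~\eqref{eq:rho}.

The functions $\rho_j$ have the common denominator
\[
\Omega=\prod_j\{1+(u_j/2)^{2\lambda}\}\{1+(u_j/4)^{2\lambda}\},
\]
of degree at most $\nu:=8M\lambda$. The $2\lambda$-th root of each factor is at least $1$ and is $1$-Lipschitz in $z$. Therefore
\begin{equation}\label{eq:slow}
\Omega(z)\le(1+|z-z_0|)^\nu\,\Omega(z_0)\qquad\text{for all }z,z_0\in\RR.
\end{equation}

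\paragraph{Step 3: a stake that is small on $E$ and large outside $E^+$.} For any $A\ge2$, we construct a polynomial $h_0\ge0$, divisible by $\Omega$, such that
\begin{equation}\label{eq:h0}
h_0\le1\text{ on }E,\qquad h_0\ge A\text{ outside }E^+,\qquad \deg h_0\le\fC3^M(\nu+\log A).
\end{equation}
For an integer $\Lambda\ge\nu$, consider the weighted Christoffel kernel
\[
\mathcal{K}(z)=\max_{Q\ne0,\ \deg Q\le\Lambda3^M}\ \frac{\Omega(z)Q(z)^2}{\int_E\Omega Q^2}=\Omega(z)\,v(z)^\top\Gamma^{-1}v(z).
\]
Here $v(z)$ lists the powers of $z$ up to $\Lambda3^M$, and $\Gamma=\int_E\Omega\,vv^\top$. So $\mathcal{K}$ is a nonnegative polynomial divisible by $\Omega$, of degree at most $k_0:=3^{M+1}\Lambda$.

We first bound $\mathcal{K}$ on $E$. Let $F\ge0$ be a polynomial of degree at most $k_0$, with maximum $F_{\max}$ on an interval of length $18$. Markov's inequality for polynomials gives $|F'|\le k_0^2F_{\max}/9$ on that interval. Hence $F\ge F_{\max}/2$ on a subinterval of length $9/(2k_0^2)$, and the integral of $F$ is at least $F_{\max}/k_0^2$. Taking $F=\Omega Q^2$ shows that $\mathcal{K}\le k_0^2$ on $E$.

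Now let $z_0\notin E^+$. Apply Proposition~\ref{prop:damp} with $a=9$ to the radii $|z_0-m_j|>1500$, $j$ heavy, and call the resulting polynomial $u$. Then $u(0)=1$ and $\deg u<3^M$. Let $z\in E$ be within $9$ of a heavy midpoint at distance $r$ from $z_0$. Then
\[
u(z-z_0)^2\le(27/r)^2\le1/(2r)\qquad\text{and}\qquad1+|z-z_0|\le2r .
\]
By~\eqref{eq:slow}, the polynomial $Q(z)=u(z-z_0)^\Lambda$ satisfies $\Omega Q^2\le2^{\nu-\Lambda}\Omega(z_0)$ on $E$. Since $\Leb(E)\le18M$, we get $\mathcal{K}(z_0)\ge2^{\Lambda-\nu}/(18M)$. Taking $\Lambda=\lceil\fC(\nu+\log A)\rceil$ and $h_0=\mathcal{K}/k_0^2$ proves~\eqref{eq:h0}.

\paragraph{Step 4: a polynomial that imitates coverage on $E^+$.} We construct polynomials $\psi_y$, $y\in\cG$, of degree at most $\fC27^M\eps^{-1}\log(1/\eps)$, such that for all $z\in E^+$,
\begin{equation}\label{eq:psi}
0\le\psi_y(z)\le1,\qquad\psi_y(z)\ge1-\eps\ \text{ if }|y-z|\le a_1,\qquad\psi_y(z)\le\eps\ \text{ if }|y-z|\ge a_2 .
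\end{equation}
Let $\cG_0$ be the set of grid points within distance $2$ of $E^+$, so that $|\cG_0|\le\fC M/\eps$. For $y\notin\cG_0$, take $\psi_y=0$.

For $y\in\cG_0$, apply Proposition~\ref{prop:damp} with $a=1500$. The radii are $r_*=3^M$ and those distances $|y-m_j|$, $j$ heavy, that exceed $r_*$. The resulting even polynomial $u$ has degree less than $3^{M+1}$ and decreases from $1$ to $0$ on $[0,r_*]$. Moreover $u(2)\ge1-2\cdot3^{M+1}/r_*^2\ge1/2$.

Let $z\in E^+$. Either $|z-y|\le r_*$, or $|z-y|$ is within $1500$ of one of the radii. In the latter case $|u(z-y)|\le4500/r_*\le1/4$, because $M\ge36$. Hence $|u(z-y)|\le1$ in all cases. Further, $u(z-y)\ge u(a_1)$ if $|z-y|\le a_1$, and $u(z-y)\le u(a_2)$ if $|z-y|\ge a_2$. The factor of $u$ with radius $r_*$ alone gives
\[
\frac{u(a_2)}{u(a_1)}\le\frac{1-a_2^2/r_*^2}{1-a_1^2/r_*^2}\le1-\frac{2\eps}{r_*^2},\qquad\text{so}\qquad u(a_1)-u(a_2)\ge\frac{\eps}{r_*^2}.
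\]
Let $S$ be the polynomial of Proposition~\ref{prop:step} with $g=\eps/r_*^2$. Then $\psi_y(z)=S(u(z-y)-u(a_2))$ satisfies~\eqref{eq:psi} and has the stated degree.

\paragraph{Step 5: the scheme.} Take $A=32(1+|\cG_0|)/(\gamma\eps)$ in~\eqref{eq:h0}, and put
\[
h=\frac{\eps\,h_0}{1+|\cG_0|}\Bigl(1+\sum_{y\in\cG_0}\psi_y^2\Bigr),\qquad\Psi(z)=\max\Bigl\{1,\max_y|\psi_y(z)|\Bigr\}.
\]
Then $h\ge0$ everywhere, $h\le\eps$ on $E$, and $h\ge32\Psi/\gamma$ outside $E^+$. Let $c_p$ maximize $p[c\pm a_2]$ over $c\in[-R,R]$. Since $a_2$ and $R$ are multiples of $\eps$, it can be taken in $\cG$. Define
\[
\widetilde G(z,y)=h(z)\rho_{j(y)}(z)+\psi_y(z)-\one\{|y-c_p|\le a_2\},\qquad G_p=\widetilde G-\E_p\widetilde G .
\]
Because $\Omega$ divides $h$ and each $\rho_j$ is bounded, $G_p(\cdot,y)$ is a polynomial of degree at most $\deg h\le2^{\fC/\gamma}\eps^{-1}\log(1/\eps)$. Condition~\ref{B1} holds by construction.

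To verify~\ref{B2}, let $(z,q)$ be admissible. If $z\notin E$, then~\eqref{eq:rho} gives
\begin{equation}\label{eq:drift}
(\E_q-\E_p)\,h(z)\rho_{j(y)}(z)\ge\gamma h(z)/4 .
\end{equation}
If $z\in E$, the left side is at least $-h(z)\ge\gamma h(z)/4-2\eps$.

Suppose first that $z\in E^+$. By~\eqref{eq:psi} and the choice of $c_p$,
\[
\E_q\psi_y(z)\ge q[z\pm a_1]-\eps,\qquad\E_p\psi_y(z)\le p[z\pm a_2]+\eps\le p[c_p\pm a_2]+\eps .
\]
The indicator in $\widetilde G$ contributes $p[c_p\pm a_2]-q[c_p\pm a_2]$ to $\E_qG_p$. Adding the three contributions yields
\[
\E_qG_p(z,y)\ge\Delta(z,q,c_p)-4\eps+\gamma h(z)/4 .
\]
Also $\max_y|G_p(z,y)|\le h(z)+2$. So~\ref{B2} holds with $\sigma=5\eps$ and $\mu=\gamma\eps/16$.

Suppose next that $z\notin E^+$. The last two terms of $\widetilde G$ contribute at most $3\Psi(z)$ to $|G_p(z,y)|$, and $1\le\Psi(z)\le\gamma h(z)/32$. Hence $\max_y|G_p(z,y)|\le2h(z)$, and by~\eqref{eq:drift},
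\[
\E_qG_p(z,y)\ge\frac{\gamma h(z)}4-3\Psi(z)\ge1+\frac{\gamma h(z)}8\ge\Delta(z,q,c_p)+\frac\gamma{16}\max_y|G_p(z,y)| .
\]
This completes the proof of~\ref{B2}.

Finally, we check~\ref{B3}. As a function of $y$, $G_p$ changes only at the ends of cells, at the points of $\cG_0$, and at $c_p\pm a_2$. Since $|G_p|\le3$ on $E$, its coefficients in powers of $z-m_1$ are at most $C$, by equivalence of norms on polynomials of degree $k$. As $|m_1|\le R+7$, its absolute coefficients in powers of $z$ sum to at most $CR^k$. If $p$ is a rational step function, the cells are found by binary search. The mass $p[c\pm a_2]$ is piecewise linear in $c\in\cG$, so $c_p$ is found among its breakpoints. Everything else takes a bounded number of rational operations, in addition to sums over the steps of $p$. \qed

\section{Proof of Theorems~\ref{thm:fit} and~\ref{thm:cfcp}}\label{app:main}
\subsection{Proof of Theorem~\ref{thm:fit}}
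Rescale so that $t=1$, and run Algorithm~\ref{alg:fit} with the scheme of Proposition~\ref{prop:scheme}. For $n\ge Cd^{3k}\log^3(2R)$, Proposition~\ref{prop:reduction} gives
\[
\E\,q_X[\widehat f(X)\pm a_2]\ \ge\ \E\,q_X[\theta^\top X\pm a_1]-6\eps .
\]
By~\eqref{eq:round}, the left side is at most $\PP(|Y-\widehat f(X)|\le1+3\eps)$, and the expectation on the right is at least $F_\theta(1)$. Replacing $\eps$ by $1/\lceil10/\eps\rceil$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:cfcp}}
We have $K\le C\log(2+B/\tau)\log(2/\delta)$, so $\cD_1$ is large enough for all the runs, and the running time is polynomial. Given $\cD_1$, $\cD_2$ and the internal randomization, the residuals on $\cD_3$ and the test residual are exchangeable. This proves validity.

For~\eqref{eq:oracle-ineq}, assume that $W(\alpha-\eps,\gamma)<\infty$. Increasing $t$ preserves both the floor and the coverage of a band. So there are $\theta\in\Theta$ and a grid value $t$ such that $(\theta,t)$ has floor $\gamma$,
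\[
F_\theta(t)\ge1-\alpha+8\eps',\qquad\text{and}\qquad2t\le(1+\eps')^2\max\{W(\alpha-\eps,\gamma),2\tau\}.
\]
For a fitted function $f$, let $F_f$ be the distribution function of $|Y-f(X)|$ given $f$. By Theorem~\ref{thm:fit}, each run with this $t$ satisfies $\E F_f((1+\eps')t)\ge1-\alpha+7\eps'$. Since $F_f\le1$, the event $F_f((1+\eps')t)\ge1-\alpha+6\eps'$ has probability at least $\eps'$. The runs are independent, so with probability at least $1-\delta/3$ this event occurs for one of them.

By the inequality of \citet{massart1990} and a union bound, the empirical distribution functions on $\cD_2$ are uniformly within $\eps'$ of all the $F_{f_j}$, except with probability $2K\exp(-2|\cD_2|\eps'^2)\le\delta/3$. On these two events,
\[
T_{\widehat\jmath}\le(1+\eps')t\qquad\text{and}\qquad F_{f_{\widehat\jmath}}(T_{\widehat\jmath})\ge1-\alpha+3\eps'.
\]
By Hoeffding's inequality, except with a further probability $\delta/3$, at least a fraction $1-\alpha+2\eps'$ of the residuals on $\cD_3$ are at most $T_{\widehat\jmath}$. Since $|\cD_3|\ge1/\eps'$, this implies $T^*\le T_{\widehat\jmath}$. The result follows from $(1+\eps')^3\le1+\eps$. \qed

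\section{Proof of Theorem~\ref{thm:hard}}\label{app:hard}
In each part, we convert XOR samples into $N+1$ regression observations in polynomial time, without knowing the secret. We speak of the \emph{planted} case when the labels are noisy parities and of the \emph{null} case when they are uniform. If $N+1\le m^{c_0\ell}$, then~\ref{H} implies that any bounded polynomial-time statistic has the same mean in the two cases, up to $o(1)$. This remains true when each subset $A$ carries a fixed number $b$ of labels with independent secrets and noise. Indeed, the labels can be replaced by uniform bits one at a time, with the distinguisher simulating the others.

\paragraph{Parts (a) and (b).} In part (a), take $b=1$. Let $\zeta=\min\{\alpha,1/2-\alpha\}/(6b)$ and $\varrho=\sqrt{\ell\log(2/\zeta)}$. Let $Q$ be the polynomial of degree at most $k=\lfloor2\varrho\rfloor$ that interpolates $i\bmod2$ at the integers $i$ with $|i-\ell/2|\le\varrho$.

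Given $A$, let $X$ be $B$ times the vector of indicators $\one\{A'\subseteq A\}$, over all $A'\subseteq[m]$ with $|A'|\le k$. Then $m\le d\le m^k$ for large $m$. Let $y_1,\dots,y_b$ be the labels, with noise rate $\zeta$. With probability $\zeta$, replace all of them by $Q(I_1),\dots,Q(I_b)$, where the $I_j$ are independent and uniform on $\{0,\dots,\ell\}$. Put
\[
Y=\sum_{j=1}^b2^{-j}y_j+\xi .
\]
In part (a), $\xi=0$. In part (b), $\xi$ is uniform on the multiples of $2^{-m}$ in $[0,2^{-b})$.

Consider the planted case with secrets $s^{(1)},\dots,s^{(b)}$, and let $Z_j=\sum_{i\in A}s_i^{(j)}$. Let $t=0$ in part (a) and $t=2^{-b-1}$ in part (b). The function $Q(Z_j)$ is a linear combination of the $\binom{Z_j}{i}$, $i\le k$, with coefficients that do not depend on $m$. Each $\binom{Z_j}{i}$ is a sum of coordinates of $X/B$. Hence $\sum_j2^{-j}Q(Z_j)+t=\theta^\top X$ for a vector with $\|\theta\|_1=O(d/B)$, which lies in $\Theta$ for large $m$.

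The band $(\theta,t)$ covers $Y$ whenever $y_j=Q(Z_j)$ for all $j$. The replacement step therefore gives it floor $\zeta(\ell+1)^{-b}$. Call the secrets \emph{balanced} if each has Hamming weight within $m/\ell$ of $m/2$. This has probability $1-o(1)$. For balanced secrets and large $\ell$, Hoeffding's inequality for sampling without replacement gives
\[
\PP(|Z_j-\ell/2|>\varrho)\le2e^{-2(\varrho-1)^2/\ell}\le\zeta .
\]
The band can miss only through a replacement, a flipped label, or an atypical $Z_j$. Its miscoverage is thus at most $\zeta+2b\zeta\le\alpha/2$. We conclude that
\[
W(\alpha/2,\gamma)\le2t\qquad\text{whenever}\qquad\gamma\le\zeta(\ell+1)^{-b}.
\]

Write $\widehat C=\widehat C(X_{N+1})$ and consider the statistic $\one\{Y_{N+1}\in\widehat C\}-\Leb(\widehat C\cap[0,1])$. In the null case, $Y_{N+1}$ is independent of $\widehat C$. In part (a), it is uniform on $\{0,1/2\}$ unless replaced, and $\widehat C$ is an interval. So the null mean is at most $1/2+\zeta$. In part (b), it is uniform on the multiples of $2^{-m}$ in $[0,1)$ unless replaced, and $\widehat C$ has polynomially many components. So the null mean is at most $\zeta+o(1)$.

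The same bounds hold in the planted case up to $o(1)$, and the method is valid for every choice of secrets. Hence, for some balanced secrets, $\E\Leb(\widehat C)$ is at least $1/2-\alpha-\zeta-o(1)$ in part (a) and at least $1-\alpha-\zeta-o(1)$ in part (b).

It remains to choose $\ell$. A method of order $r$ uses at most $m^{kr}$ observations, so it suffices that $r<c_0\sqrt\ell/(2\sqrt{\log(2/\zeta)})$. In part (a), take $\ell=\lfloor\zeta/\gamma\rfloor-1$. In part (b), take $\ell$ large and $\gamma=\zeta(\ell+1)^{-b}$.

\paragraph{Part (c).} Let $t$ be the largest even integer not exceeding $\alpha/(8\eps)$. Put $\ell=t-1$, $\zeta=1/4$ and $d=m$, and let $X$ be $B$ times the indicator vector of $A$. Define $\pi$ by
\[
\alpha=\frac\pi2-\frac{5\pi}{8t}.
\]
For small $\eps$, we have $2\alpha\le\pi\le1$ and $\pi/(8t)\ge2\eps$. With probability $1-\pi$, set $Y=0$. Otherwise, draw $I$ uniformly from the $t/2$ elements of $\{0,\dots,\ell\}$ whose parity equals the label, and set $Y=I\pm t$ with a uniform sign.

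In the planted case, take $\theta=s/B$, so that $Z=\theta^\top X\in\{0,\dots,\ell\}$. The band $(\theta,t)$ always contains $0$. It contains $I+t$ exactly when $I\le Z$, and $I-t$ exactly when $I\ge Z$. Given $X$, the event $I=Z$ has probability $(3/4)(2/t)$. The conditional coverage at every $x$ is therefore
\[
1-\frac\pi2+\frac{3\pi}{4t}=1-\alpha+\frac{\pi}{8t},
\]
and $W(\alpha-\eps,1-\alpha)\le2t$.

In the null case, $I$ is uniform on $\{0,\dots,\ell\}$ and independent of $\widehat C$. An interval shorter than $2t+1$ contains both $i-t$ and $i+t$ for at most one integer $i$. Its coverage is thus at most $1-\pi/2+\pi/(2t)\le1-\alpha-2\eps$. So the statistic $\one\{Y_{N+1}\in\widehat C\}-\one\{\Leb(\widehat C)\ge2t+1\}$ has null mean at most $1-\alpha-2\eps$.

If $c$ is small enough, then $c/\eps<c_0\ell$, and the same bound holds in the planted case up to $o(1)$. By validity, $\PP(\Leb(\widehat C)\ge2t+1)\ge2\eps-o(1)$ for some secret. Finally, $2t+1>(1+\eps)2t$. \qed

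\section{Proof of Theorem~\ref{thm:cond}}\label{app:cond}
Rescale as in Section~\ref{sec:bets}. Put $\mu=\gamma-1/2$ and $\Delta(z,q,c)=\one\{|z-c|>a_2\}$. Let $c_p\in\cG$ be a median of $p$. Define $\varsigma_p(y)=\operatorname{sign}(y-c_p)$ for $y\ne c_p$, and choose $\varsigma_p(c_p)\in[-1,1]$ so that $\E_p\varsigma_p=0$. This is possible because $c_p$ is a median. Let $k$ be the least odd integer with $(a_1/a_2)^k\le\mu\eps$, and set
\[
G_p(z,y)=\frac1\mu\Bigl(\frac{z-c_p}{a_2}\Bigr)^k\varsigma_p(y).
\]
Conditions~\ref{B1} and~\ref{B3} are immediate, after decreasing $\mu$ slightly to a rational number if necessary.

To check~\ref{B2}, let $(z,q)$ be admissible and put $\Xi=\mu^{-1}|(z-c_p)/a_2|^k\ge\max_y|G_p(z,y)|$. If $|z-c_p|>a_1$, then $[z-a_1,z+a_1]$ lies strictly on one side of $c_p$. Hence
\[
\E_qG_p(z,y)\ge(2\gamma-1)\Xi\ge\mu\Xi+\mu\Xi\ge\Delta(z,q,c_p)+\mu\max_y|G_p(z,y)|.
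\]
If $|z-c_p|\le a_1$, then $\Delta=0$ and $\Xi\le\eps$. So~\ref{B2} holds with slack $2\eps$. Proposition~\ref{prop:reduction} now gives $\PP(|\widehat f(X)-\theta^\top X|>a_2)\le3\eps$. Replacing $\eps$ by $1/\lceil10/\eps\rceil$ proves the first claim. Whenever $|\widehat f(X)-\theta^\top X|\le(1+\eps)t$, the interval $\widehat f(X)\pm(2+\eps)t$ contains $\theta^\top X\pm t$ and inherits its conditional coverage.

For the converse, let $X=(1,X')$, with $X'$ uniform on $m$ points of $[0,1]$. Attach an independent fair coin to each point, and draw a uniform sign $\varsigma\in\{-1,1\}$. Given $X$, let $Y$ have mass $1-3\alpha/2$ at $0$ and mass $\alpha/2$ at $2\varsigma$. Put the remaining mass $\alpha$ at $-2\varsigma$ if the coin of $X'$ shows heads, and at $10$ otherwise. For every outcome of the coins, the band with $\theta=(\varsigma,0)$ and $t=1$ has floor $1-\alpha$.

For large $m$, the $n+1$ covariates are distinct with probability at least $4/5$. On this event, after averaging over the coins, the training responses are independent with mass $\alpha/2$ at each of $-2$, $2$ and $10$, whatever the sign. So the reported interval is independent of $\varsigma$ and of the coin at the test point. An interval shorter than $4$ misses $2$ or $-2$. Hence, with probability at least $(4/5)(1/4)$, it misses $2\varsigma$ and the test coin shows tails. It cannot contain both $0$ and $10$, so its conditional coverage is then at most $\max\{1-3\alpha/2,\alpha\}<1-\alpha$. Some fixed choice of the sign and the coins attains this probability. \qed

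\section{Two useful propositions}
\begin{prop}\label{prop:damp}
Let $a>0$ and $4a\le r_1\le\dots\le r_m$. The polynomial
\[
u(x)=\prod_{j=1}^m\bigl(1-x^2/r_j^2\bigr)^{3^{j-1}}
\]
has degree $3^m-1$ and satisfies $|u(x)|\le3a/r_j$ whenever $\bigl||x|-r_j\bigr|\le a$.
\end{prop}
\begin{proof}
We have $|x|\le5r_j/4$, so $|1-x^2/r_j^2|\le a(r_j+|x|)/r_j^2\le3a/r_j$. For $i>j$, $x^2/r_i^2\le2$, so $|1-x^2/r_i^2|\le1$. For $i<j$,
\[
|1-x^2/r_i^2|\le\Bigl(\frac{5r_j}{4r_i}\Bigr)^2\le\Bigl(\frac{r_j}{3a}\Bigr)^2 .
\]
The claim follows because $3^{j-1}-2\sum_{i<j}3^{i-1}=1$.
\end{proof}

The next fact is standard, and we include its short proof.

\begin{prop}\label{prop:step}
For $g,\eps\in(0,1/2)$, there is a polynomial $S$ with rational coefficients and degree at most $\fC g^{-1}\log(1/\eps)$ such that $0\le S\le1$ on $[-2,2]$, $S\le\eps$ on $[-2,0]$, and $S\ge1-\eps$ on $[g,2]$.
\end{prop}
\begin{proof}
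By Jackson's theorem, a $(1/g)$-Lipschitz function on $[-2,2]$ is uniformly within $\fC/(gk)$ of a polynomial of degree $k$. Apply this to the function that equals $1/6$ on $[-2,0]$, equals $5/6$ on $[g,2]$, and is linear in between. After a small perturbation of the coefficients, we obtain a rational polynomial $S_0$ of degree at most $\fC/g$ within $1/6$ of that function. With $j=\lceil18\log(1/\eps)\rceil$, put
\[
S=\sum_{i>j/2}\binom ji S_0^i(1-S_0)^{j-i}.
\]
Hoeffding's inequality for the binomial distribution gives the stated bounds.
\end{proof}

\end{document}
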